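# THE HORIZON OF A POINT OF VIEW: HAUSDORFF DIMENSION AND THE NUMBER OF MATCHINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the distributions that a node sees before its point of view is aggregated. Each object of the under category $v/\mathcal G$ is a walk, and counting the paths inside it gives a distribution over the nodes. We call the set of limits of these distributions the *horizon*. It is the same for all nodes of a connected graph, and it determines the graph. Our main result computes its Hausdorff dimension. If $\mathcal G$ has $n$ nodes, $Z$ matchings, and minimum degree at least $n/\log_3 n$, the dimension is $2\log_n Z+O(n\log\log n/\log n)$. The upper bound holds for every connected graph. The degree threshold is sharp, including the base 3, and the order of the error is optimal. Below the threshold, we determine the worst-case factor that bottlenecks can cost. The proofs connect points of view with Brun's continued fraction algorithm.

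## 1 INTRODUCTION

A node is related to the rest of its graph through the walks that leave it. Anonymous (2027) organizes these walks into the under category $v/\mathcal G$, the *point of view* of $v$. That work aggregates the objects of these categories, realizes the aggregate as a matrix, and normalizes its rows. As the aggregation level grows, all rows converge to one Perron vector.

Each individual object also has a matrix, given by the path-counting homomorphism $\mathsf{Tr}$ of Langari et al. (2026). Normalizing row $v$ of that matrix gives a distribution. This raises a question that aggregation hides: **which distributions does a node see along long individual objects, and how large is the set they form?**

This set is a compact subset of the simplex, so we measure it by its dimension. Counting all walks does not give the answer, because a walk that revisits nodes too soon contracts the simplex too quickly. The walks that matter sweep repeatedly through the graph with few revisits per sweep. The odd and even steps of a sweep essentially form two matchings. We make three contributions.

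**The horizon.** We show that the limit set is independent of the node and determines the graph. We then bound its dimension from both sides by counting walks (Section 4).

**A dimension formula.** The dimension is at most $2\log_n Z+o(n)$ for every connected graph. Equality holds once the minimum degree reaches $n/\log_3 n$ (Section 5.1).

**A sharp boundary.** At minimum degree $cn/\log_3 n$ with $c<1$, the dimension is at least $c\cdot 2\log_n Z-o(n)$, and the factor $c$ is attained. The error term is attained as well (Section 5.2).

## 2 RELATED WORK

**Points of View and Continued Fractions.** The category $\mathsf{Cat}(\mathcal G)$ and the row normalization come from Anonymous (2027), whose limit theorems concern aggregated objects. The matrices of individual objects turn out to be products of the matrices of Brun's algorithm (Brun, 1958), in the unordered form described by Arnoux et al. (2025). Weak convergence of this algorithm is classical (Schweiger, 2000). We include a short proof of the uniform version we need, using a subtraction argument in the style of Ancona (1987). Berthé et al. (2018; 2021) study the unrestricted algorithm in high dimension.

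**Dimensions of Limit Sets.** Fougeron (2020) gives upper bounds for sets defined by restricting a continued fraction algorithm. Exact formulas are known for classes of limit sets in the projective plane (Li et al., 2023; Jurga, 2023). The closest asymptotic result we know is by Chousionis et al. (2026): a conformal continued fraction system in $\mathbb R^d$ has a limit set of dimension $(1/2+o(1))d$. Our systems are nonconformal and range over all connected graphs. We know of no earlier dimension formula for them. Our covering argument follows the singular-value method described in Falconer (2014).

**Matchings and Long Cycles.** Cuckler & Kahn (2009) show that one entropy governs the numbers of perfect matchings and Hamilton cycles when the minimum degree is at least $n/2$. Our graphs may have cut nodes and no cycle of linear length, so we must allow revisits and determine their cost. We borrow three devices: random layers (Ferber et al., 2020), a reservoir of connecting nodes (Rödl et al., 2006), and splitting along small separators (Bohman et al., 2004).

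## 3 NOTATION AND PRELIMINARIES

Throughout, $\mathcal G=(V,E)$ is a connected simple graph with $n\ge2$ nodes, minimum degree $d$, and adjacency matrix $\boldsymbol A$. We write $Z(\mathcal G)$ for its number of matchings of all sizes, including the empty one. Vectors are rows, $\delta_v$ is the basis vector of $v$, and $\Delta^{n-1}$ is the probability simplex. Hausdorff and upper box dimension are written $\dim_H\le\overline{\dim}_B$. Logarithms are natural unless a base is shown, and

$$\xi_n=\frac{n\log\log n}{\log n},\qquad \phi(x)=x\log\frac1x,\qquad\phi(0)=0.$$

Asymptotic statements concern large $n$ and have absolute constants.

**Walks and their matrices.** A walk $\gamma=(v_0,\dots,v_t)$ has length $|\gamma|=t$ and directed edges $e_i:v_{i-1}\to v_i$. An index $i$ is a *repeat* if $v_i\in\{v_0,\dots,v_{i-1}\}$. The objects of $v/\mathcal G$ are the monoidal elements $X_\gamma=e_1\bullet\cdots\bullet e_t$ with $v_0=v$.

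The map $\mathsf{Tr}$ sends the edge $u\to w$ to the matrix unit $\boldsymbol E_{uw}$, and sends $\bullet$ to the operation $\boldsymbol B\circ\boldsymbol B'=\boldsymbol B+\boldsymbol B'+\boldsymbol B\boldsymbol B'$. Hence

$$\boldsymbol M_\gamma:=\boldsymbol I+\mathsf{Tr}(X_\gamma)=\prod_{i=1}^t(\boldsymbol I+\boldsymbol E_{v_{i-1}v_i}).$$

On a row vector $x$, the step $u\to w$ adds $x_u$ to $x_w$. The *multiplicity* of $\gamma$ is $N(\gamma)=(\boldsymbol M_\gamma)_{v_0,v_t}$.

**Two standard inequalities.** Let $\boldsymbol B\ge0$ and $\boldsymbol F$ be $m\times m$ matrices, with $\boldsymbol F$ doubly stochastic. The van der Waerden bound and matrix scaling give

$$\log\operatorname{per}\boldsymbol B\ \ge\ \sum_{F_{uv}>0}F_{uv}\log\frac{B_{uv}}{F_{uv}}-m\tag{1}$$

(Linial et al., 2000; see Anari & Rezaei, 2019, Section 3).

Shearer's inequality (Chung et al., 1986) says that if every coordinate of a random vector belongs to two of several groups, then the entropies of the groups sum to at least twice the entropy of the vector. Apply it to the edge indicators of a uniform matching of a graph $\mathcal H$, grouped by endpoint. If $Y_{uv}$ is the probability that $uv$ is used, then

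$$2\log Z(\mathcal H)\le\sum_{u,v}\phi(Y_{uv})+|V(\mathcal H)|,\qquad 2\log Z(\mathcal H)\le\sum_u\log(1+\deg u).\tag{2}$$

Sums over $u,v$ run over ordered pairs.

## 4 THE HORIZON OF A POINT OF VIEW

In this section, we attach a distribution to each object and describe the limits of these distributions. We then reduce the dimension of the limit set to counting. All proofs are in the appendices.

### 4.1 DISTRIBUTIONS OF INDIVIDUAL OBJECTS

**Definition 4.1 (Horizon).** For a non-identity object $X_\gamma$ of $v/\mathcal G$, set

$$\mathsf{pov}(X_\gamma)=\frac{\mathsf{Tr}(X_\gamma)_{v,:}}{\|\mathsf{Tr}(X_\gamma)_{v,:}\|_1}.$$

The *horizon* of $v$ is the set of all limits of convergent sequences $\mathsf{pov}(X_{\gamma_j})$, where each $\gamma_j$ starts at $v$ and $|\gamma_j|\to\infty$.

For a node $u$ and a walk $\gamma$ starting at $u$, define

$$\mathcal K_u=\{x\ge0:x_u=\|x\|_\infty\},\qquad C_\gamma=\mathcal K_u\boldsymbol M_\gamma,\qquad\Delta_\gamma=C_\gamma\cap\Delta^{n-1}.$$

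**Theorem 4.2.** *Every node has the same horizon, namely*

$$\Lambda(\mathcal G)=\bigcap_{t\ge1}\ \bigcup_{|\gamma|=t}\Delta_\gamma .$$

*Two nodes $u,w$ are adjacent if and only if $\Lambda(\mathcal G)$ contains a distribution with support $\{u,w\}$.*

Undoing the last step of $\gamma$ on a vector in $C_\gamma$ subtracts its second largest coordinate from its largest. This is one step of Brun's algorithm. Apart from ties, $\Lambda(\mathcal G)$ therefore consists of the distributions for which the position of the largest coordinate moves along an edge at every Brun step.

### 4.2 DIMENSION BOUNDS FROM COUNTING WALKS

**Theorem 4.3.**

1. *For an integer $R\ge2$, let $\mathcal W_R$ be the finite set of walks with $N(\gamma)<R$, and let $\ell_R=1+\max_{\gamma\in\mathcal W_R}|\gamma|$. Then*
$$\overline{\dim}_B\Lambda(\mathcal G)\le\frac{\log(n|\mathcal W_R|)+\ell_R\log2}{\log R}.$$

2. *Let $\mathcal F$ be a nonempty set of closed walks of length $\ell\ge1$ at one node. Suppose that $\Gamma>1$ satisfies $N(\gamma_1\cdots\gamma_j)\le\Gamma^j$ for all $j$ and all $\gamma_1,\dots,\gamma_j\in\mathcal F$. Then*
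$$\dim_H\Lambda(\mathcal G)\ge\frac{\log|\mathcal F|-\ell\log2}{\log\Gamma}.$$

The terms containing $\log2$ account for all the nonconformality. They cost a constant per step, whereas a step in a graph of large degree carries entropy of order $\log n$. This is why the two bounds can meet.

## 5 DIMENSION OF THE HORIZON AND MATCHINGS OF THE GRAPH

We now evaluate these bounds in terms of

$$\mu(\mathcal G)=2\log_nZ(\mathcal G),\qquad \tau(\mathcal G)=\min\Big\{1,\ \frac{d\log_3n}{n}\Big\}.$$

By (2), $0\le\mu(\mathcal G)\le n$.

### 5.1 THE MATCHING FORMULA

**Theorem 5.1 (Upper bound).** *Every connected graph satisfies*

$$\overline{\dim}_B\Lambda(\mathcal G)\le\frac{2\log Z(\mathcal G)}{\log(n/\log n)}+O\Big(\frac n{\log n}\Big)\le\mu(\mathcal G)+O(\xi_n).$$

**Theorem 5.2 (Lower bound).** *Every connected graph satisfies*

$$\dim_H\Lambda(\mathcal G)\ge\tau(\mathcal G)\,\mu(\mathcal G)-O(\xi_n).$$

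Together they give the main result.

**Corollary 5.3 (Matching formula).** *If $\mathcal G$ is connected and $d\ge n/\log_3n$, then*

$$\dim_H\Lambda(\mathcal G)=2\log_nZ(\mathcal G)+O\Big(\frac{n\log\log n}{\log n}\Big).$$

*The same holds for the upper box dimension.*

The threshold has a simple origin. The graph splits into at most about $n/d$ well-connected regions. Entering and leaving a region multiplies the multiplicity of a sweep by at most 3. Repeated sweeps already cost a factor of about $n$ each, and only the larger of the two costs $3^{n/d}$ and $n$ is paid.

### 5.2 THE MINIMUM-DEGREE BOUNDARY

Both extremal examples consist of $k$ disjoint cliques of size $m$, so that $n=km$.

In the *star of cliques* $\mathcal S_{k,m}$, clique $i$ has one gate node $g_i$, and $g_1$ is joined to $g_2,\dots,g_k$.

**Theorem 5.4 (Sharpness of the threshold).** *For $2\le k\le\log^2n$,*

$$\mu(\mathcal S_{k,m})=n-O(\xi_n),\qquad\dim_H\Lambda(\mathcal S_{k,m})=\tau(\mathcal S_{k,m})\,n+O(\xi_n).$$

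*In particular, for each $0<c<1$ there are connected graphs with $d\sim cn/\log_3n$, $\mu\sim n$, and $\dim_H\Lambda\sim cn$.*

In the *ring of cliques* $\mathcal R_{k,m}$, each clique has an entry node and a different exit node. Each exit is joined to the next entry, cyclically.

**Theorem 5.5 (Sharpness of the error).** *Let $k=\lfloor\frac12\log_3m\rfloor$ with $m$ large. Then $\tau(\mathcal R_{k,m})=1$ and*

$$\dim_H\Lambda(\mathcal R_{k,m})=\mu(\mathcal R_{k,m})+(1+o(1))\,\xi_n .$$

## 6 EXAMPLES

We evaluate the dimension for three standard families. The last shows that the matching formula can persist far below the worst-case threshold.

**Theorem 6.1.** *Up to an error $O(\xi_n)$, the following values hold. The last holds with probability tending to one.*

| Graph | Range | $\dim_H\Lambda$ |
|---|---|---|
| Connected $d$-regular | $d\ge n/\log_3n$ | $n$ |
| Complete bipartite $K_{a,n-a}$ | $n/\log_3n\le a\le n/2$ | $2a$ |
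| Random graph $G(n,p)$ | $p\ge2\log n/n$ | $n\log(np)/\log n$ |

Thus, for fixed $0<\alpha\le 1$, a random graph of average degree about $n^\alpha$ has a horizon of dimension $(\alpha+o(1))n$.

## 7 CONCLUSION

Aggregation reduces the points of view of a connected graph to one limiting distribution. Without aggregation, the limit is a set that determines the graph. Above the sharp minimum-degree threshold $n/\log_3n$, its dimension is given by the number of matchings. These results concern the unweighted path-counting realization and have additive error $O(\xi_n)$. They leave open the horizons of odds-weighted realizations and the order of the dimension for bounded-degree graphs.

## REFERENCES

N. Anari and A. Rezaei. A tight analysis of Bethe approximation for permanent. arXiv:1811.02933, 2019.

A. Ancona. Negatively curved manifolds, elliptic operators, and the Martin boundary. *Ann. of Math.*, 125, 1987.

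Anonymous. Modeling topological impact on node attribute distributions in attributed graphs. Submitted to ICLR, 2027.

P. Arnoux, V. Berthé, M. Minervino, W. Steiner, and J. Thuswaldner. Nonstationary Markov partitions and multidimensional continued fraction algorithms. arXiv:2508.16441, 2025.

V. Berthé, L. Lhote, and B. Vallée. The Brun gcd algorithm in high dimensions is almost always subtractive. *J. Symbolic Comput.*, 85, 2018.

V. Berthé, W. Steiner, and J. Thuswaldner. On the second Lyapunov exponent of some multidimensional continued fraction algorithms. *Math. Comp.*, 90, 2021.

T. Bohman, A. Frieze, M. Krivelevich, and R. Martin. Adding random edges to dense graphs. *Random Structures Algorithms*, 24, 2004.

V. Brun. Algorithmes euclidiens pour trois et quatre nombres. In *Treizième congrès des mathématiciens scandinaves*, 1958.

V. Chousionis, D. Leykekhman, and M. Urbański. Asymptotic dimension and dimension spectrum of multidimensional continued fractions. arXiv:2612.22938, 2026.

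F. Chung, R. Graham, P. Frankl, and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 43, 1986.

B. Cuckler and J. Kahn. Hamiltonian cycles in Dirac graphs. *Combinatorica*, 29, 2009.

K. Falconer. *Fractal Geometry*. Wiley, third edition, 2014.

A. Ferber, J. Fox, and V. Jain. Towards the linear arboricity conjecture. *J. Combin. Theory Ser. B*, 142, 2020.

C. Fougeron. Dynamical properties of simplicial systems and continued fraction algorithms. arXiv:2001.01367, 2020.

R. Glebov and M. Krivelevich. On the number of Hamilton cycles in sparse random graphs. *SIAM J. Discrete Math.*, 27, 2013.

N. Jurga. Hausdorff dimension of the Rauzy gasket. Preprint, 2023.

A. S. Langari, L. Yeganeh, and K. K. Nguyen. Grothendieck graph neural networks framework: An algebraic platform for crafting topology-aware GNNs. *TMLR*, 2026.

J. Li, W. Pan, and D. Xu. On the dimension of limit sets on $\mathbb P(\mathbb R^3)$ via stationary measures: the theory and applications. Preprint, 2023.

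N. Linial, A. Samorodnitsky, and A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 20, 2000.

V. Rödl, A. Ruciński, and E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combin. Probab. Comput.*, 15, 2006.

F. Schweiger. *Multidimensional Continued Fractions*. Oxford University Press, 2000.

## APPENDIX CONTENTS

- Appendix A: Matrices of Walks
- Appendix B: From Matchings to Long Paths
- Appendix C: Proofs of the Theorems

## A MATRICES OF WALKS

As a walk acts on a nonnegative vector, we call the coordinate at the present node the *current value*. It never decreases. Each visited node holds the value that was current at its last visit, and unvisited coordinates do not change.

**Lemma A.1.** *Let $\gamma$ run from $u$ to $w$, and let $\beta$ start at $w$.*

(a) *We have $C_\gamma\subseteq\mathcal K_w$, and hence $C_{\gamma\beta}\subseteq C_\beta$. Every entry in column $w$ of $\boldsymbol M_\gamma$ is at most $N(\gamma)$.*

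(b) *For $x\in\mathcal K_u$, we have $x_uN(\gamma)\le(x\boldsymbol M_\gamma)_w\le nx_uN(\gamma)$. Hence $N(\gamma)N(\beta)\le N(\gamma\beta)\le nN(\gamma)N(\beta)$.*

(c) *If $\gamma$ has $r$ repeats, then $N(\gamma)\ge1+r\ge|\gamma|+2-n$, and $\delta_u\boldsymbol M_\gamma$ takes at most $1+r$ distinct nonzero values. If $r=0$, then $N(\gamma)=1$.*

(d) *If $\gamma$ and $\beta$ share only the node $w$, then $N(\gamma\beta)=N(\gamma)N(\beta)$. If $\gamma$ avoids a common neighbor $v$ of $u$ and $w$, then the closed walk $v\gamma v$ has multiplicity $1+N(\gamma)$.*

(e) *The singular values $\sigma_i$ of $\boldsymbol M_\gamma$ satisfy $\prod_i\max(1,\sigma_i)=\prod_i\min(1,\sigma_i)^{-1}\le2^{|\gamma|}$.*

(f) *The cones of distinct walks of equal length have disjoint interiors.*

*Proof.* (a) Adding a largest coordinate to another coordinate makes the latter a largest one. This gives the inclusions. The matrix $\boldsymbol M_\gamma^\top$ belongs to the reversed walk, so $\delta_w\boldsymbol M_\gamma^\top\in\mathcal K_u$. This gives the column bound.

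(b) Expand $(x\boldsymbol M_\gamma)_w=\sum_yx_y(\boldsymbol M_\gamma)_{y,w}$. By (a), the term $y=u$ is the largest. For the second claim, apply the first to the walk $\beta$ and the vector $\delta_u\boldsymbol M_\gamma$.

(c) Start from $\delta_u$. The current value is unchanged at a new node and grows by at least one at a repeat. At most $n$ of the $|\gamma|+1$ indices are not repeats.

(d) Let $\beta$ end at $z$. In $N(\gamma\beta)=\sum_y(\boldsymbol M_\gamma)_{u,y}(\boldsymbol M_\beta)_{y,z}$, a term vanishes unless both walks visit $y$. For the second claim, the vector just before the last step is $\delta_v+\delta_u\boldsymbol M_\gamma$.

(e) The equality holds because $\det\boldsymbol M_\gamma=1$. The first product equals $\max_j\|\wedge^j\boldsymbol M_\gamma\|$. Each factor of $\boldsymbol M_\gamma$ has exactly one singular value above one, namely $(1+\sqrt5)/2<2$. Submultiplicativity gives the bound.

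(f) If the walks end at different nodes, use (a). Otherwise, cancel the invertible matrix of their longest common suffix. The remaining walks end with steps $a\to y$ and $a'\to y$, where $a\ne a'$. By (a), their cones lie in the opposite half-spaces $\{x_a\ge x_{a'}\}$ and $\{x_{a'}\ge x_a\}$. □

Part (b) loses a factor $n$ at every concatenation. The next lemma replaces this product of costs by a maximum.

**Lemma A.2.** *Let $v\in\Pi\subseteq V$, and let $\mathcal F$ be a set of closed walks at $v$. Suppose that each walk visits every node outside $\Pi$ at most once, and that all have the same row $x=\delta_v\boldsymbol M_\gamma$. Then, for $\gamma_1,\dots,\gamma_j\in\mathcal F$,*

$$N(\gamma_1\cdots\gamma_j)\le\Gamma^j,\qquad\text{where }\ \Gamma=(|\Pi|+1)\max\{n,x_v\}.$$

*Proof.* Set $z_u=1$ for $u\in\Pi$ and $z_u=x_u/n$ otherwise. Let $\alpha$ be a prefix of some $\gamma\in\mathcal F$, ending at $w$. We bound each term $z_u(\boldsymbol M_\alpha)_{u,w}$.

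For $u\in\Pi$, the term is at most $N(\alpha)$ by Lemma A.1(a). For $u\notin\Pi$, it vanishes unless $\alpha$ visits $u$. In that case, split $\alpha=\alpha'\alpha''$ at the only visit. Then $x_u=N(\alpha')$ and $\delta_u\boldsymbol M_{\alpha'}=\delta_u$, so the term equals $N(\alpha')N(\alpha'')/n\le N(\alpha)/n$. Summing over $u$ gives

$$(z\boldsymbol M_\alpha)_w\le(|\Pi|+1)N(\alpha).$$

Taking $\alpha$ to end at the last visit to $w$ gives $(z\boldsymbol M_\gamma)_w\le(|\Pi|+1)x_w\le\Gamma z_w$, where we use $x_w\le x_v$ if $w\in\Pi$. Unvisited coordinates do not change, so $z\boldsymbol M_\gamma\le\Gamma z$. Iterate, and use $z\ge\delta_v$ and $z_v=1$. □

## B FROM MATCHINGS TO LONG PATHS

A *path system* is a set of node-disjoint directed simple paths, each with at least one edge.

**Lemma B.1.** *Every graph $\mathcal H$ on at most $n$ nodes has at least $Z(\mathcal H)^2e^{-O(n\log\log n)}$ path systems with at most $3n/\log^{13}n$ paths each.*

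*Proof.* Let $L=\lceil\log^{14}n\rceil$. Take the symmetric matrix $(Y_{uv})$ from (2), and replace all entries above $L^{-3}$ by zero. Its row sums are at most one, so this lowers $\sum\phi(Y_{uv})$ by at most $3n\log L$. The modified matrix therefore satisfies

$$\sum_{u,v}\phi(Y_{uv})\ge2\log Z(\mathcal H)-O(n\log L).\tag{3}$$

Put $y_u=\sum_vY_{uv}\le1$, and discard the nodes with $y_u=0$.

**Random layers.** Independently for each $u$, choose a label $\lambda(u)\in\mathbb Z/L\mathbb Z$, giving each label probability $y_u/L$. With the remaining probability, leave $u$ unlabeled. Let $S$ be the set of labeled nodes. Define

$$f_{uv}=\frac{LY_{uv}}{y_uy_v}\quad\text{if }u,v\in S\text{ and }\lambda(v)=\lambda(u)+1,$$

and $f_{uv}=0$ otherwise. For $u\ne v$, the displayed event has probability $y_uy_v/L$. Thus

$$\mathbb E\sum_{u,v}\phi(f_{uv})=\sum_{Y_{uv}>0}Y_{uv}\log\frac{y_uy_v}{LY_{uv}}\ge\sum_{u,v}\phi(Y_{uv})-n\log L-n.\tag{4}$$

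Let $r_u$ and $c_u$ be the row and column sums of $f$, and put

$$D=\sum_{u\in S}\big(|r_u-1|+|c_u-1|\big).$$

Given the label of $u$, each of $r_u,c_u$ is a sum of independent terms. Each has mean one and variance at most $\sum_vLY_{uv}^2/(y_u^2y_v)$. By Cauchy–Schwarz and $Y_{uv}\le L^{-3}$,

$$\mathbb ED\le2\sum_u\Big(\sum_v\frac{LY_{uv}^2}{y_v}\Big)^{1/2}\le2\Big(nL\sum_{u,v}\frac{Y_{uv}^2}{y_v}\Big)^{1/2}\le\frac{2n}L.\tag{5}$$

**A doubly stochastic correction.** The matrix $g_{uv}=f_{uv}/\max\{1,r_u,c_v\}$ on $S$ has row and column sums at most one. Moreover,

$$\sum_{u,v}(f_{uv}-g_{uv})\le\sum_{u\in S}\big((r_u-1)^++(c_u-1)^+\big)\le D,$$

so $|S|-\sum g_{uv}\le2D$. Add mass where deficient rows meet deficient columns to obtain a doubly stochastic matrix $\boldsymbol F\ge g$ on $S$. Then $\sum|F_{uv}-f_{uv}|\le3D$, and $\boldsymbol F$ has mass at most $2D$ outside the support of $f$.

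For $a\ge0$ and $0\le b\le1$, we have

$$\phi(a)\le\phi(b)+2|a-b|\log n+n^{-2}.$$

For $a<b$, this follows from $\phi'\ge-1$ on $(0,1]$. For $a\ge b$, it follows from subadditivity of $\phi$ and the tangent bound $\phi(x)\le2x\log n+n^{-2}$. Consequently,

$$\sum\phi(F_{uv})\ge\sum\phi(f_{uv})-6D\log n-1.$$

**Counting.** For $u,v\in S$, set $B_{uv}=1$ if $f_{uv}>0$ and $B_{uv}=e^{-L}$ otherwise. By (1),

$$\log\operatorname{per}\boldsymbol B\ge\sum\phi(f_{uv})-(6\log n+2L)D-n-1.$$

Taking expectations and using (3)–(5), we can fix a labeling with

$$\operatorname{per}\boldsymbol B\ge Z(\mathcal H)^2e^{-O(n\log L)}.$$

Call an arc $u\to v$ of a permutation of $S$ *bad* if $f_{uv}=0$. Permutations with more than $2n\log n/L$ bad arcs contribute at most $n!\,n^{-2n}\le n^{-n}$ to the permanent. This is less than half of it for large $n$. Since every weight is at most one, there are at least $\frac12\operatorname{per}\boldsymbol B$ other permutations.

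From each of these, delete the bad arcs. Every remaining cycle has length divisible by $L$, and we delete one arc from each. At most $3n\log n/L$ arcs are deleted in total. The surviving arcs form a path system of $\mathcal H$ with at most that many paths.

To recover the permutation, it suffices to name the images of the nodes of $S$ that lost their outgoing arc. Each system therefore arises at most $n^{3n\log n/L}=e^{O(n)}$ times. □

## C PROOFS OF THE THEOREMS

### PROOF OF THEOREM 4.2

*Proof.* Let $\gamma$ run from $u$ to $w$. We claim that if $x,y\in\mathcal K_u$ satisfy $(x\boldsymbol M_\gamma)_w=(y\boldsymbol M_\gamma)_w=1$, then

$$\|(x-y)\boldsymbol M_\gamma\|_\infty\le\Big(1-\frac1{2n}\Big)^{\lfloor|\gamma|/n\rfloor}.\tag{6}$$

If $|\gamma|<n$, this holds because both images have entries in $[0,1]$. Otherwise, write $\gamma=\alpha\beta$ with $|\alpha|=n$. Subtract $\delta_u/(2nN(\gamma))$ from $x$ and $y$ to obtain $x'$ and $y'$. Lemma A.1(b) gives $x'_u\ge x_u/2$, and Lemma A.1(c) gives $N(\alpha)\ge2$.

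After $\alpha$ acts on $x'$, the current value is therefore at least $x_u$. It dominates the unvisited coordinates as well as the visited ones. Hence $x'\boldsymbol M_\alpha\in\mathcal K_{u'}$, where $u'$ is the first node of $\beta$. The same holds for $y'$. Also,

$$(x'\boldsymbol M_\gamma)_w=(y'\boldsymbol M_\gamma)_w=1-\frac1{2n},\qquad x'-y'=x-y.$$

Rescaling and applying induction to $\beta$ proves (6). In particular, $\operatorname{diam}\Delta_\gamma\to0$ uniformly as $|\gamma|\to\infty$.

Now let $\gamma$ start at $v$. The normalization of $\delta_v\boldsymbol M_\gamma$ lies in $\Delta_\beta$ for every suffix $\beta$ of $\gamma$. Its $\ell_1$-distance from $\mathsf{pov}(X_\gamma)$ is at most $2/N(\gamma)$, which tends to zero as $|\gamma|\to\infty$. The finite unions defining $\Lambda(\mathcal G)$ are closed, so they contain the horizon of $v$.

Conversely, suppose that for every $t$ we have $p\in\Delta_{\beta_t}$ with $|\beta_t|=t$. By connectedness, $\beta_t$ is a suffix of a walk $\gamma_t$ starting at $v$. Then $\mathsf{pov}(X_{\gamma_t})\to p$.

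Finally, for an edge $a\to b$, every point of $\Delta_{(a,b)}$ is positive at $a$ and $b$. Thus the support of every point of $\Lambda(\mathcal G)$ contains an edge. If $uw\in E$, walks alternating between $u$ and $w$ give a limit point whose support is contained in, and hence equal to, $\{u,w\}$. □

### PROOF OF THEOREM 4.3

*Proof.* Balls are Euclidean balls in $\mathbb R^n$.

**Part 1.** The set $\mathcal W_R$ is finite by Lemma A.1(c). Call a walk a *block* if its multiplicity is at least $R$ and deleting its first step leaves a walk in $\mathcal W_R$. There are at most $n|\mathcal W_R|$ blocks, each of length at most $\ell_R$.

Every walk of length at least $\ell_R$ ends in a block, namely its shortest suffix of multiplicity at least $R$. Hence, for every $j$, the horizon is covered by the sets $\Delta_\beta$ with $\beta$ a concatenation of $j$ blocks.

Such a walk has $N(\beta)\ge R^j$. By Lemma A.1(b), every point of $\Delta_\beta$ has the form $x\boldsymbol M_\beta$ with $\|x\|_\infty\le R^{-j}$. So $\Delta_\beta$ lies in an ellipsoid with semiaxes $\sqrt n\,R^{-j}\sigma_i(\boldsymbol M_\beta)$. By Lemma A.1(e), it can be covered by $c_n2^{j\ell_R}$ balls of radius $R^{-j}$, where $c_n$ depends only on $n$. Summing over $\beta$ and letting $j\to\infty$ proves the bound.

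**Part 2.** Let $v$ be the base node. Fix a closed walk $\omega$ at $v$ that visits every node before its last step. Every nonzero vector of $C_\omega$ is positive and has a strict maximum at $v$. By compactness, there is $\eta>0$ such that

$$B(z,\eta z_v)\subseteq\operatorname{int}\mathcal K_v\qquad\text{for all nonzero }z\in C_\omega.\tag{7}$$

Fix $J\ge1$, and let $\mathcal A=\{\gamma_1\cdots\gamma_J\omega:\gamma_i\in\mathcal F\}$. Its $|\mathcal F|^J$ members have length $T=J\ell+|\omega|$. By Lemma A.1(b), each $\alpha\in\mathcal A$ satisfies

$$nN(\alpha)\le Q:=n^2\Gamma^JN(\omega).$$

Choose $\alpha_1,\alpha_2,\dots$ independently and uniformly from $\mathcal A$. The compact sets $\Delta_{\alpha_j\cdots\alpha_1}$ decrease to a point $p\in\Lambda(\mathcal G)$. Let $\nu$ be its law.

Fix $j$, and put $\beta=\alpha_j\cdots\alpha_1$ and $r=Q^{-j}/n$. Since $\alpha_{j+1}$ ends in $\omega$, we have $p=z\boldsymbol M_\beta$ with $z\in C_\omega$. Moreover,

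$$1\le np_v\le n^2z_vN(\beta)\le nz_vQ^j,$$

so $z_v\ge r$. By (7), $\operatorname{int}C_\beta\cap B(p,\eta r)$ contains an ellipsoid with semiaxes $\eta r\min\{1,\sigma_i(\boldsymbol M_\beta)\}$. By Lemma A.1(e), its volume is at least $2^{-jT}\operatorname{vol}B(0,\eta r)$.

If $p$ lies in a given ball $B(p_0,r)$, this ellipsoid lies in $B(p_0,(1+\eta)r)$. Ellipsoids belonging to distinct $\beta$ are disjoint by Lemma A.1(f). Therefore at most $(1+1/\eta)^n2^{jT}$ values of $\beta$ are compatible with $p\in B(p_0,r)$, and

$$\nu\big(B(p_0,Q^{-j}/n)\big)\le(1+1/\eta)^n\big(2^T|\mathcal F|^{-J}\big)^j.$$

Let $s=(J\log|\mathcal F|-T\log2)/\log Q$. If $s>0$, this gives $\nu(B(p_0,\rho))\le C\rho^s$ for all $p_0$ and all small $\rho$, with $C$ independent of both. The mass distribution principle (Falconer, 2014, Chapter 4) yields $\dim_H\Lambda(\mathcal G)\ge s$. This inequality is trivial if $s\le0$. Letting $J\to\infty$ completes the proof. □

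### PROOF OF THEOREM 5.1

*Proof.* Take $R=\lceil n/\log n\rceil$. By Lemma A.1(c), a walk in $\mathcal W_R$ has fewer than $R$ repeats, so $\ell_R\le n+R$.

Call step $i$ *fresh* if neither $i-1$ nor $i$ is a repeat. Indices that are not repeats carry distinct nodes. Thus the odd fresh steps form a matching, and so do the even fresh steps.

The walk is determined by its first node, its length, these two matchings, and the pairs $(i,v_i)$ for the at most $2R$ other steps. Hence

$$|\mathcal W_R|\le Z(\mathcal G)^2n^{O(R)}=Z(\mathcal G)^2e^{O(n)}.$$

Theorem 4.3(1) gives the first inequality. The second follows from $\mu(\mathcal G)\le n$. □

### PROOF OF THEOREM 5.2

*Proof.* Put $\kappa=n/d>1$. If $\kappa>\log^2n$, then $\tau\mu=O(n/\log n)$ and the claim is trivial. Assume $\kappa\le\log^2n$.

**Step 1: a reservoir.** Select each node independently with probability $1/\log n$. Hoeffding's inequality and a union bound give a set $W$ such that $|W|\le n/\log n+n^{2/3}$ and every node of $\mathcal G$ has at least $d/\log n-n^{2/3}$ neighbors in $W$.

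Let $s=\lceil n/\log^8n\rceil$, and start with the graph induced on $W$. Whenever a component can be disconnected by deleting fewer than $s$ nodes, delete them. After $j\le2\kappa$ rounds, every node of $\mathcal G$ retains at least

$$d':=\frac d{\log n}-n^{2/3}-2\kappa s=\frac d{\log n}\big(1-O(\log^{-3}n)\big)$$

neighbors in the remaining set. The number of components is then at least $j+1$ and at most $|W|/d'\le\kappa+\frac12$. So the process stops before round $\lceil\kappa\rceil$. It leaves components $W_1,\dots,W_k$ with $k\le\kappa+1$.

Every node of $\mathcal G$ has at least $d'/k\ge s$ neighbors in some $W_i$. Assign it to one such index. This partitions $V$ into classes $V_1,\dots,V_k$, with $V_i\supseteq W_i$. The classes have the following property.

> **(L)** Let $u,u'\in V_i$, possibly equal, and let $U$ be a set of fewer than $s$ nodes. There is a walk $u\pi u'$ in which $\pi$ is a simple path in $W_i\setminus U$ with at least one and at most $O(\log^2n)$ nodes.

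Indeed, $W_i\setminus U$ is connected, contains neighbors of $u$ and $u'$, and has minimum degree at least $d'-s$. On a shortest path, the neighborhoods of every third node are disjoint. Such a path therefore has at most $3|W|/(d'-s)=O(\log^2n)$ nodes.

**Step 2: ports and pieces.** Since $\mathcal G$ is connected, the classes can be joined by a spanning tree, which we root at $V_1$. For $i\ne1$, represent the tree edge above $V_i$ by an edge $a_ib_i$ of $\mathcal G$, with $b_i\in V_i$ and $a_i$ in the parent class. Choose any $b_1\in V_1$. Let $\Pi$ be the set of all these nodes, called *ports*. Then $|\Pi|\le2k$.

Let $\mathcal H=\mathcal G-(W\cup\Pi)$. A matching of $\mathcal G$ is determined by its restriction to $\mathcal H$ and the partners of the deleted nodes. Thus

$$Z(\mathcal H)\ge Z(\mathcal G)\,n^{-|W\cup\Pi|}\ge Z(\mathcal G)e^{-O(n)}.$$

Take any path system of $\mathcal H$ supplied by Lemma B.1. Cut each path just after its last node in the class of its first node, and repeat on the remainder. Each path splits into at most $k$ *pieces*, possibly single nodes. Both ends of a piece lie in one class, whose index we call its *type*. There are $O(n/\log^{11}n)$ pieces.

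**Step 3: a tour.** For each $i$, build a closed walk $O_i$ at $b_i$. It traverses each piece of type $i$ once. It also visits once each distinct node $a_j\ne b_i$ for which $j$ is a child of $i$. Join consecutive items using (L), with $U$ consisting of all ports and all connecting nodes used so far. If there are no items, join $b_i$ to itself.

Altogether this uses $O(n/\log^9n)=o(s)$ connecting nodes, so (L) always applies. The walks $O_i$ are pairwise node-disjoint, and the only repeat in $O_i$ is its final return to $b_i$.

Define closed walks $T_i$ at $b_i$ from the leaves upward. Start from $O_i$ and, for each child $j$, insert the excursion $a_jT_ja_j$ at $a_j$. If $a_j=b_i$, insert it at the beginning. By Lemma A.1(c) and (d), with products over the children $j$ of $i$,

$$N(T_i)=\prod_{a_j=b_i}\big(1+N(T_j)\big)\cdot\Big(1+\prod_{a_j\ne b_i}\big(1+N(T_j)\big)\Big)\le2\prod_j\big(1+N(T_j)\big).$$

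Therefore $1+N(T_i)\le3\prod_j(1+N(T_j))$. Induction over the tree gives

$$N(T_1)<3^k.$$

The tour $T_1$ has $2k-1$ repeats, all at ports, and its length is at most $2n$.

**Step 4: many compatible tours.** The pieces are the maximal segments of $T_1$ outside $W\cup\Pi$. The original path system is recovered by naming the successor, if any, of each piece. Each tour therefore comes from at most $e^{O(n)}$ systems. We obtain at least $Z(\mathcal G)^2e^{-O(n\log\log n)}$ distinct tours.

By Lemma A.1(a) and (c), the row $\delta_{b_1}\boldsymbol M_{T_1}$ takes at most $2k$ distinct nonzero values, all integers below $3^k$. The number of possible pairs of row and length is thus at most

$$2n\cdot3^{2k^2}(2k+1)^n=e^{O(n\log\log n)}.$$

Hence some family $\mathcal F$ of tours with a common row and a common length satisfies

$$\log|\mathcal F|\ge2\log Z(\mathcal G)-O(n\log\log n).$$

By Lemma A.2, we may apply Theorem 4.3(2) with $\Gamma=(2k+1)\max\{n,3^k\}$. Here

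$$\log\Gamma\le\max\{\log n,\kappa\log3\}+O(\log\log n)=\frac{\log n}{\tau(\mathcal G)}+O(\log\log n).$$

Since $\Gamma\ge n$ and $\mu(\mathcal G)\le n$, we conclude that

$$\dim_H\Lambda(\mathcal G)\ge\frac{2\log Z(\mathcal G)}{\log\Gamma}-O(\xi_n)\ge\tau(\mathcal G)\mu(\mathcal G)-O(\xi_n).\qquad\square$$

### PROOF OF THEOREM 5.4

*Proof.* Counting maximum matchings and using (2) gives $2\log Z(K_m)=m\log m+O(m)$. Adding at most $k$ edges changes $Z$ by a factor of at most $2^k$. So both the star and the ring of cliques satisfy

$$\mu=n-\frac{n\log k}{\log n}+O\Big(\frac n{\log n}\Big).\tag{8}$$

This proves the first assertion, and Theorem 5.2 gives the lower bound on the dimension. The upper bound is trivial if $\tau=1$. Assume $\tau<1$. Since $d=m-1$, we then have $m=O(n/\log n)$.

Take $R=\lceil\sqrt n\rceil$, and cut a walk $\gamma\in\mathcal W_R$ at its visits to $g_1$. Each segment lies in the union of $\{g_1\}$ and one clique. Consider a segment between two visits that reaches a non-gate node of a clique $i\ne1$. It has the form $g_1g_i\cdots g_ig_1$, so it has at least two repeats and multiplicity at least 3. By Lemma A.1(b), there are at most $\log_3R$ such segments.

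Allowing for clique 1 and the two end segments, $\gamma$ reaches non-gate nodes in at most $\log_3R+3$ cliques. It has fewer than $R$ repeats, so

$$\ell_R\le m(\log_3R+3)+k+R=m\log_3R+O(m).$$

Since $|\mathcal W_R|\le2n^{\ell_R}$, Theorem 4.3(1) gives

$$\overline{\dim}_B\Lambda\le\frac{(\ell_R+1)\log(2n)}{\log R}\le m\log_3n+O(m)=\tau n+O\Big(\frac n{\log n}\Big).$$

For the last assertion, take $k=\lceil c^{-1}\log_3m\rceil$ and let $m\to\infty$. □

### PROOF OF THEOREM 5.5

*Proof.* For large $m$, we have $d=m-1\ge n/\log_3n$. Since $\log k=\log\log n+O(1)$, equation (8) gives $\mu=n-\xi_n+O(n/\log n)$. As $\dim_H\Lambda\le n$, it remains to prove $\dim_H\Lambda\ge n-O(n/\log n)$.

Let $v$ be the exit of clique $k$. Let $\mathcal F$ consist of the $((m-2)!)^k$ Hamilton cycles from $v$ that traverse cliques $1,\dots,k$ in order. Set $z_v=2m$, and set $z_u=2^i$ for every node $u\ne v$ of clique $i$. For $\gamma\in\mathcal F$ and such a node $u$,

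$$(z\boldsymbol M_\gamma)_u\le2m+m(2+\dots+2^i)=2m\,z_u.$$

Also $(z\boldsymbol M_\gamma)_v\le2m(1+2^k)\le2m\,z_v$. Hence $z\boldsymbol M_\gamma\le2m\,z$, which implies $N(\gamma_1\cdots\gamma_j)\le(2m)^j$. By Theorem 4.3(2),

$$\dim_H\Lambda\ge\frac{n\log m-O(n)}{\log(2m)}=n-O\Big(\frac n{\log n}\Big).\qquad\square$$

### PROOF OF THEOREM 6.1

*Proof.* **Regular graphs.** Apply (1) with $\boldsymbol B=\boldsymbol A$ and $\boldsymbol F=\boldsymbol A/d$ to get $\operatorname{per}\boldsymbol A\ge(d/e)^n$. Take a permutation counted by this permanent and delete one arc from each odd cycle. The remaining arcs split into two oriented matchings. These determine the permutation, because each resulting path closes in only one way. Hence $\operatorname{per}\boldsymbol A\le2^nZ^2$, so $\mu=n-O(\xi_n)$. Corollary 5.3 applies.

**Complete bipartite graphs.** Here $a!\le Z\le n^a$, so $\mu=2a+O(\xi_n)$. Corollary 5.3 applies again.

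**Random graphs.** With probability tending to one, the average degree is at most $2np$. Then (2) and concavity give $2\log Z\le n\log(1+2np)$. Theorem 5.1 gives the upper bound whenever the graph is connected.

Glebov & Krivelevich (2013) prove that if $np-\log n-\log\log n\to\infty$, then $G(n,p)$ has $n!\,p^n(1-o(1))^n$ Hamilton cycles with probability tending to one. In particular, it is connected. Orient these cycles and start them at a fixed node $v$. They all have the same row, with entry 2 at $v$ and 1 elsewhere. Lemma A.2 with $\Pi=\{v\}$ gives $\Gamma=2n$. By Theorem 4.3(2),

$$\dim_H\Lambda\ge\frac{n\log(np)-O(n)}{\log(2n)}=\frac{n\log(np)}{\log n}-O\Big(\frac n{\log n}\Big).\qquad\square$$
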